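# A Short Proof of the Adaptive Hoeffding Inequality and Its Tightness

Claude

*Autonomous unpublished manuscript*

## Abstract

The Adaptive Hoeffding Inequality of Zhao, Zhou, Sabharwal and Ermon gives a boundary that a subgaussian random walk is unlikely ever to cross, and shows that its growth rate is optimal. The original proof quotes a maximal inequality for the first claim and the Law of the Iterated Logarithm for the second. We derive both claims, with the original constants, from one elementary identity for the stopped walk. Optimality follows by integrating that identity against a measure of infinite mass. This step needs no subsequence of times, tail lower bound, Borel–Cantelli lemma or zero-one law.

## 1 Introduction

A sequential algorithm looks at its data before deciding whether to collect more. Its analysis therefore needs deviation bounds that hold at every sample size at once. Such a bound is a boundary that a random walk, with high probability, never reaches. Lower boundaries let the algorithm stop sooner, so one also wants to know how low a boundary can be.

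The main theorem of Zhao, Zhou, Sabharwal and Ermon [16] addresses both questions. Its first part says that, for some admissible walk, a boundary lying a constant factor below $\sqrt{(1/2)n\log\log n}$ is crossed almost surely. Its second part bounds the crossing probability of explicit boundaries just above that curve. The second part has a short proof. The first is the harder one, and [16] obtains it by citing the Law of the Iterated Logarithm (LIL), which contains all of its difficulty.

We prove the whole theorem from scratch in about a page, using Wald's identity at the first crossing time. For the second part, this shortens the usual argument. The new contribution is the proof of the first part, in which one integration of the same identity replaces the classical proof of the lower half of the LIL. The complete proof is in Appendices A.1 and A.2.

## 2 Stopped Random Walks and Their Properties

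We work in the setting of [16]. Logarithms without a subscript are natural.

**Definition 1.** A zero mean random variable $X$ is *$1/2$-subgaussian* if $\varphi(\lambda)=\mathbb{E}[e^{\lambda X}]$ satisfies $\varphi(\lambda)\le e^{\lambda^2/8}$ for every real $\lambda$.

One example is the *fair coin*, which takes the values $\pm1/2$ with equal probability. For it, $\varphi(\lambda)=\cosh(\lambda/2)\le e^{\lambda^2/8}$, by comparing power series.

**Definition 2** (Problem setup). Let $X_1,X_2,\ldots$ be independent copies of $X$, and put $S_n=X_1+\cdots+X_n$ and $S_0=0$. For a boundary $f:\mathbb{N}\to\mathbb{R}^+$ and a parameter $\lambda>0$, define

$$J=\inf\{n\ge1: S_n\ge f(n)\},\qquad M_n=\frac{e^{\lambda S_n}}{\varphi(\lambda)^n}.$$

Here $\inf\emptyset=\infty$, so the crossing event is $\{J<\infty\}$. We write $\mathbb{E}[Y;A]$ for $\mathbb{E}[Y\,\mathbb{I}_A]$.

### 2.1 Stopping Principle

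Our one probabilistic tool is the finite-horizon form of Wald's identity [15]. It is proved in Appendix A.1.

**Proposition 1.** *For every $\lambda>0$ and every integer $N\ge1$,*

$$\mathbb{E}[M_J;\,J\le N]+\mathbb{E}[M_N;\,J>N]=1.\tag{1}$$

Intuitively, $M_n$ is a gambler's capital in a fair game, and leaving at time $J$ does not change its mean. Reaching a high boundary pays a great deal, so it must be rare. Reaching a low boundary pays too little to offset any chance of losing the stake, so it must be certain.

### 2.2 Related Proofs

*Upper bounds.* Splitting time into geometric blocks is classical; see Darling and Robbins [3] and Howard et al. [4]. It is the method of [16], and we keep the same blocks. An alternative is to average $M_n$ over a probability distribution on $\lambda$ [11, 1, 6].

*Almost sure crossing.* The shortest earlier route we know chooses Gaussian increments and follows the textbook proof of the LIL [9, Section 5.1]. That proof has five steps:

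1. Pass to the times $q^k$.
2. Bound from below the Gaussian tail of each increment $S_{q^k}-S_{q^{k-1}}$.
3. Apply the second Borel–Cantelli lemma.
4. Control $S_{q^{k-1}}$ by the upper half of the LIL for $-S_n$.
5. Take $q$ large.

Symmetry and a zero-one law can replace step 4. For the fair coin, which is the example used in [16], step 2 requires a moderate deviation estimate. The proof below handles the coin and uses none of these steps.

There are also martingale approaches. Shafer and Vovk [13, Chapter 5] and Sasai, Miyabe and Takemura [12] buy and sell exponential martingales over a sequence of long cycles, and they rely on the upper half of the LIL. The closest argument to ours is the anti-concentration bound of Balsubramani [1, Theorem 3]. Like ours, it combines optional stopping, an inequality $\cosh x\ge e^{kx^2}$, a one-step overshoot bound and an integral over $\lambda$. It uses the finite measure $d\lambda/(|\lambda|\log^2(1/|\lambda|))$ and yields a small positive crossing probability, for a two-sided boundary with a non-optimal leading constant.

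*Other ingredients.* Integrating stopped exponential martingales over their parameter is an established technique for curved boundaries [14, 11, 10]. Subtracting $1$ so that an infinite measure can be used appears in Koolen and van Erven [7]. Koolen, Pérez-Ortiz and Lardy [8] use such improper mixtures for LIL-type upper bounds, and note that the one-sided version is not bounded below. Balsubramani [2] relates infinite prior mass to the Erdős integral test, and refers to that classical test for almost sure crossing.

To our knowledge, what is new here is the use of an infinite measure to obtain crossing with probability one, at the sharp constant, directly from (1).

## 3 New Proof of the Adaptive Hoeffding Bounds

The following is Theorem 1 of [16]. In part 1 we allow an upper limit where the original requires a limit.

**Theorem 1** (Adaptive Hoeffding Inequality). *Let $S_n$ be a random walk with zero mean $1/2$-subgaussian increments, and let $f:\mathbb{N}\to\mathbb{R}^+$.*

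1. *If $\displaystyle\limsup_{n\to\infty}\frac{f(n)}{\sqrt{(1/2)n\log\log n}}<1$, then there is a distribution for $X$, namely the fair coin, for which*
$$\Pr[\exists n,\ S_n\ge f(n)]=1.$$

2. *If $f(n)=\sqrt{an\log(\log_c n+1)+bn}$ with $c>1$, $a>c/2$ and $b>0$, then*
$$\Pr[\exists n,\ S_n\ge f(n)]\le\zeta(2a/c)\,e^{-2b/c},$$
*where $\zeta$ is the Riemann zeta function.*

Informally, part 2 holds because, for a suitable $\lambda$, a first crossing in $[c^{k-1},c^k)$ pays at least $k^{2a/c}e^{2b/c}$. By (1), its probability is at most the reciprocal of that amount.

For part 1, the second term of (1) vanishes as $N\to\infty$, which leaves

$$\Pr[J=\infty]=\mathbb{E}[M_J-1;\,J<\infty].\tag{2}$$

The left side does not depend on $\lambda$. The measure $d\lambda/(\lambda\log(1/\lambda))$ has infinite mass near $0$, so the left side has an infinite integral unless it is zero. On the right, the profit $M_J-1$ from a crossing at time $n$ is at most about $\log n$. It is concentrated at values of $\lambda$ near $n^{-1/2}$, which carry mass of order $1/\log n$. The integrated profit is therefore bounded whatever the crossing time, and so $\Pr[J=\infty]=0$.

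### 3.1 More General, Bounded Increments

The proof of part 1 uses only the variance of the coin and the bound on its steps. It therefore gives more at no extra cost.

**Theorem 2.** *Let $X$ be any bounded random variable with mean zero and variance $\sigma^2>0$, and let $f:\mathbb{N}\to\mathbb{R}^+$ satisfy*

$$\limsup_{n\to\infty}\frac{f(n)}{\sqrt{2\sigma^2n\log\log n}}<1.$$

*Then $\Pr[\exists n,\ S_n\ge f(n)]=1$.*

## 4 Application to the Law of the Iterated Logarithm

Khinchin's theorem [5] is an input to the proof in [16]. Here it is a consequence.

**Corollary 1.** *For the fair coin, almost surely,*

$$\limsup_{n\to\infty}\frac{S_n}{\sqrt{(1/2)n\log\log n}}=1.$$

## 5 Conclusions

Both parts of the Adaptive Hoeffding Inequality follow from Wald's identity at the first crossing time. Evaluating the identity at one value of $\lambda$ per block gives the concentration bound. Integrating it against $d\lambda/(\lambda\log(1/\lambda))$ gives tightness, and with it a short proof of the lower half of the LIL for bounded increments.

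## A Appendix

### A.1 Stopping Principle

*Proof of Proposition 1.* The left side of (1) is the mean of

$$M_{\min(J,N)}=1+\sum_{n=1}^{N}\mathbb{I}\{J\ge n\}\,M_{n-1}\left(\frac{e^{\lambda X_n}}{\varphi(\lambda)}-1\right).$$

In each summand, $\mathbb{I}\{J\ge n\}M_{n-1}$ is an integrable function of $X_1,\ldots,X_{n-1}$. The bracket is independent of these variables and has mean zero. Hence every summand has mean zero. $\square$

### A.2 Proof of the Adaptive Hoeffding Inequality

*Proof of Theorem 1, part 1.* Let $X$ be the fair coin and put $f(0)=0$. By hypothesis there is a $v\in(0,1/4)$ such that $f(n-1)+\frac12\le\sqrt{2vn\log\log n}$ for all large $n$. Taking $C\ge2$ large enough to cover the finitely many other $n$, we have for all $n\ge1$

$$f(n-1)+\tfrac12\le g(n):=\sqrt{2vn\log L_n},\qquad\text{where } L_n:=C+\log n.$$

Since $\log\cosh(\lambda/2)\sim\lambda^2/8$ as $\lambda\to0$ and $v<1/4$, there is an $\epsilon\in(0,1)$ such that $\varphi(\lambda)\ge e^{v\lambda^2/2}$ for $0<\lambda<\epsilon$. Let $\lambda$ lie in this range.

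On $\{J\ge n\}$ we have $S_n\le f(n-1)+\frac12\le g(n)$. Therefore, on this event,

$$M_n\le e^{\lambda g(n)-v\lambda^2n/2}=L_n^{\,4x(1-x)},\qquad\text{where } x=\frac{\lambda}{r_n},\quad r_n=\sqrt{\frac{8\log L_n}{vn}}.\tag{3}$$

Because $g(N)=o(N)$, this bound shows that $\mathbb{E}[M_N;J>N]\to0$. Letting $N\to\infty$ in (1) gives $\mathbb{E}[M_J;J<\infty]=1$.

If $x\ge1$, the right side of (3) is at most $1$. If $x<1$, it is at most $1+4xL_n$, since convexity gives $L^y\le1+y(L-1)$ for $0\le y\le1$. Hence

$$\Pr[J=\infty]=\mathbb{E}[M_J-1;\,J<\infty]\le\sum_{n\ge1}\Pr[J=n]\,\frac{4L_n\lambda}{r_n}\,\mathbb{I}\{\lambda<r_n\}.$$

Divide by $\lambda\log(1/\lambda)$ and integrate over $(0,\epsilon)$. The terms are nonnegative, so they can be integrated separately. With $s_n=\min(r_n,\epsilon)$ we have $\int_0^{s_n}d\lambda/\log(1/\lambda)\le r_n/\log(1/s_n)$, and so

$$\Pr[J=\infty]\int_0^\epsilon\frac{d\lambda}{\lambda\log(1/\lambda)}\le\sum_{n\ge1}\Pr[J=n]\,\frac{4L_n}{\log(1/s_n)}.$$

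Since $L_n\sim\log n$ and $\log(1/s_n)\sim\frac12\log n$, the fractions on the right converge to $8$. They are therefore bounded, and the right side is finite. The integral on the left is infinite, so $\Pr[J=\infty]=0$. $\square$

*Proof of Theorem 1, part 2.* The formula for $f$ defines an increasing function on $[1,\infty)$. Fix an integer $k\ge1$, and put $m=f(c^{k-1})$ and $\lambda=4m/c^k$. Then $m^2=c^{k-1}(a\log k+b)$. On the event $\{c^{k-1}\le J<c^k\}$ we have $S_J\ge m$ and $\varphi(\lambda)^J\le e^{\lambda^2c^k/8}$, so

$$M_J\ge e^{\lambda m-\lambda^2c^k/8}=e^{2m^2/c^k}=k^{2a/c}e^{2b/c}.$$

By (1) with any $N\ge c^k$, this event has probability at most $k^{-2a/c}e^{-2b/c}$. These events partition $\{J<\infty\}$, and summing over $k$ gives $\zeta(2a/c)e^{-2b/c}$. $\square$

### A.3 Proof for bounded increments

*Proof of Theorem 2.* Suppose $|X|\le B$. Proposition 1 still holds, since its proof needs only $\varphi(\lambda)<\infty$. Taylor expansion gives $\log\varphi(\lambda)\sim\sigma^2\lambda^2/2$ as $\lambda\to0$. The proof of Theorem 1, part 1, now applies with $v\in(0,\sigma^2)$ in place of $v\in(0,1/4)$, and with $f(n-1)+B$ in place of $f(n-1)+\frac12$. $\square$

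### A.4 Proof for the Law of the Iterated Logarithm

*Proof of Corollary 1.* Put $u(n)=\sqrt{(1/2)n\log\log n}$ for $n\ge3$, and $u(1)=u(2)=0$.

Fix $\theta\in(0,1)$. Applying part 1 of Theorem 1 to $f=\theta u+K$ for $K=1,2,\ldots$ shows that $\sup_n(S_n-\theta u(n))=\infty$ almost surely. Hence $\limsup_n S_n/u(n)\ge\theta$ almost surely.

Next fix $a>1/2$ and $c\in(1,2a)$. The bound in part 2 tends to $0$ as $b\to\infty$, so almost surely the boundary of part 2 is never crossed for some integer $b$. Each of these boundaries is asymptotic to $\sqrt{2a}\,u(n)$. Hence $\limsup_n S_n/u(n)\le\sqrt{2a}$ almost surely.

Finally, let $\theta\uparrow1$ and $a\downarrow1/2$ along sequences. $\square$
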